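\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\SW}{\mathsf{SWAP}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hN}{\widehat{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmin}{\beta_{\min}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{One Swap at a Time Suffices for Sparse Regression\\ with Walk-Summable Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a $k$-sparse vector from linear measurements whose columns may be almost collinear. The $\SW$ algorithm of Vats and Baraniuk exchanges one variable at a time until the least-squares loss stops decreasing. We prove that it has no spurious local minima when the Gram matrix is \emph{walk-summable}: without noise, it finds the true support from every initial support, however strong the correlations are. This class contains all Markov chains, latent tree models and totally positive Gaussian models. For arbitrary observations, the loss at every local minimum is within a factor $O(k^2/\rho_k)$ of the loss at the true support, where $\rho_k$ is the smallest eigenvalue of the Gram matrix of the active columns alone. Neither $k^2$ nor $1/\rho_k$ can be improved, and the walk-summability threshold is sharp. We then treat the case in which noise makes the support unidentifiable. Beyond a sample size that does not depend on the inactive columns, the swaps that barely increase the loss form a superset of the true support. This superset is as small as any method can achieve, up to a logarithmic factor in the noise variance. The guarantees extend to Gaussian measurement matrices with $p$ columns and $\mathrm{poly}(k/\rho_k)\log p$ rows.
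\end{abstract}

\section{Introduction}

In sparse regression we observe $y=X\beta^*+w$ and look for the few columns of $X$ on which $\beta^*$ is supported. Often each of these columns has near copies: neighboring markers on a chromosome, adjacent voxels in an image, or successive values of a time series. Near copies cause two difficulties. The first is computational. They drive the restricted eigenvalues of $X$ to zero, so the usual guarantees for tractable methods are lost. The second is statistical. A copy may be so close that no method can tell it from the original, and then the best possible answer is a short list of candidates for each active variable.

\citet{VB} proposed $\SW$ for this setting and found that it works well on strongly correlated data. Their guarantee for an arbitrary initialization requires a condition, $\gamma_k<1$, that involves all supports of size $k$. They verified it for a matrix with a single confounding column. As Section~\ref{sec:example} shows, it fails for the covariance matrices of their own experiments once the correlation reaches $0.9$. They left open the number of iterations, the case of random measurements, and the use of $\SW$ to find a small superset of the support. We answer these three questions for a large class of correlation structures, with no restriction on the strength of the correlations.

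\subsection{Overview}

A covariance matrix is walk-summable if the matrix of its absolute partial correlations has spectral radius at most one \citep{MJW}. This restricts how dependencies combine, but it allows correlations arbitrarily close to one and dependency graphs of any degree or treewidth. For such Gram matrices we prove the following.
\begin{enumerate}[({P}1)]
\item \emph{Single swaps find the support.} Without noise, the true support is the only local minimum among supports of size $k$. For any $y$, every local minimum has a loss within a factor $O(k^2/\rho_k)$ of the loss at the true support (Theorem~\ref{thm:main}).
\item \emph{The threshold is sharp.} If the spectral radius may be $1+\delta$, there are local minima that contain no active variable and survive all exchanges of up to $\delta k/4$ variables (Theorem~\ref{thm:sharp}).
\item \emph{Single swaps describe the remaining uncertainty.} With noise and enough observations, $\SW$ selects one representative of each active variable. The variables that can replace this representative at little cost include the active one. All of them are about as close to it as the noise permits (Theorem~\ref{thm:superset} and Proposition~\ref{prop:lower}).
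\end{enumerate}

\subsection{Related Work}

\citet{FL} used swaps to handle coherent columns before $\SW$ was introduced, and swaps are now part of standard solvers for best subset selection \citep{HM}. Apart from the condition on $\gamma_k$, the recovery guarantees we know for local search over supports of size exactly $k$ assume a restricted isometry property \citep{JTD,AS} or independent Gaussian entries \citep{GZ}. For a larger restricted condition number, the known guarantees enlarge the support by a factor that grows with it. Under a small-set expansion hypothesis, such an enlargement is unavoidable for general least-squares problems \citep{LMW}. Some structural assumption is therefore needed.

The closest work on ill-conditioned designs is that of \citet{KKMM}. They learn walk-summable graphical models by greedy selection, and we borrow from them the idea of treating such models as electrical networks. Their regression theorem requires the covariates \emph{and the response} to be jointly walk-summable, which constrains $\beta^*$ and the noise, and it bounds the prediction error at the rate $n^{-1/2}$. We assume walk-summability of the columns only. \citet{KKMR1} treat covariates with a known dependency graph of small treewidth, and \citet{KKMR2} treat latent factor models. These results concern prediction by modified versions of the Lasso. Where they apply, their dependence on $k$ is better than ours.

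Supersets have been constructed by clustering the columns in advance \citep{BRGZ} and from approximate posterior distributions \citep{WSCS}. Our lists resemble the credible sets of the latter. We know of no earlier tractable method that provably covers the support with lists of nearly minimal size on a comparable class of designs.

\section{Problem Formulation}

The observations $y\in\R^n$ and the matrix $X\in\R^{n\times p}$, with $p\ge2$, satisfy $y=X\beta^*+w$. We make the following assumptions.
\begin{enumerate}[({A}1)]
\item The support $S^*$ of $\beta^*$ has known size $k$. Its elements are called active.
\item The columns satisfy $\|X_l\|_2^2=n$. We write $\Sigma=X^TX/n$, and $\Sigma_T$ for its principal submatrix on $T$.
\item The entries of $w$ are independent, with $\mathbb{E}\,e^{tw_i}\le e^{t^2\sigma^2/2}$ for all $t$.
\item $\Sigma_T$ is invertible whenever $T\supseteq S^*$ and $|T|\le2k$.
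\end{enumerate}
Let $\Pi[S]$ be the orthogonal projection onto the span of the columns in $S$, and let $\Pi^\perp[S]=I-\Pi[S]$. The loss of $S$ is $\cL(S)=\|\Pi^\perp[S]y\|_2^2$. We write $S-i+l$ for $(S\setminus\{i\})\cup\{l\}$. The gain of the best swap is
\[
\Delta(S)=\max\Big\{0,\ \max_{i\in S,\ l\notin S}\big[\cL(S)-\cL(S-i+l)\big]\Big\},
\]
and $S$ is a \emph{local minimum} if $\Delta(S)=0$. The letters $c,C,c_1,C_1,\dots$ denote positive universal constants, and the constants in $O(\cdot)$ are universal.

Section~\ref{sec:alg} gives the algorithm and Section~\ref{sec:theory} states the results. The longer proofs are in the appendices.

\section{$\SW$ and Its Candidate Lists}\label{sec:alg}

Put $\lambda=12\sigma^2\log p$. The inputs are a support $S$ of size $k$ and a tolerance $t\in[0,\lambda]$.
\begin{enumerate}
\item While $\Delta(S)>t$, perform a swap that attains $\Delta(S)$. Call the final support $\hS$.
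\item For each $i\in\hS$, report the list
\[
\hN_i=\{i\}\cup\big\{l\notin\hS:\ \cL(\hS-i+l)\le\cL(\hS)+C_1\lambda\big\}.
\]
\end{enumerate}
Step~1 with $t=0$ is the algorithm of \citet{VB}. A positive tolerance is used only to bound the number of iterations when there is noise. The constant $C_1$ is fixed in Appendix~\ref{app:superset}. Step~2 needs no new regressions, because the last iteration has already computed every loss in it.

\section{Theoretical Analysis}\label{sec:theory}

We first give a benchmark for the size of a superset and define the parameters of the analysis. We then state the main results and illustrate them.

\subsection{The Smallest Possible Superset}

If the contributions of all other active variables were known, the cost of using the column $l$ in place of $j\in S^*$ would be $\|\Pi^\perp[\{l\}]X_j\beta_j^*\|_2^2$. We denote this cost and its sublevel sets by
\[
\cE(j,l)=n(\beta_j^*)^2(1-\Sigma_{jl}^2),\qquad N_j(u)=\{l:\cE(j,l)\le u\}.
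\]
Let $\bmin=\min_{j\in S^*}|\beta_j^*|$, and let $e_1,\dots,e_p$ be the standard basis.

\begin{proposition}\label{prop:lower}
Let $w\sim N(0,\sigma^2I)$ with $0<\sigma^2<n\bmin^2$. For $j\in S^*$ and $l\in N_j(\sigma^2)\setminus S^*$, put $\beta^{jl}=\beta^*-\beta_j^*e_j+\beta_j^*\Sigma_{jl}e_l$. Suppose that an estimator $\hN\subseteq\{1,\dots,p\}$ contains the support with probability at least $0.9$ under $\beta^*$ and under each $\beta^{jl}$. Then, under $\beta^*$,
\[
\mathbb{E}|\hN|\ge0.4\,\Big|\bigcup_{j\in S^*}N_j(\sigma^2)\Big|.
\]
\end{proposition}
\begin{proof}
We have $\|X(\beta^*-\beta^{jl})\|_2^2=\cE(j,l)\le\sigma^2$. By Pinsker's inequality, the two laws of $y$ are within $1/2$ in total variation. Since $\sigma^2<n\bmin^2$, we have $\Sigma_{jl}\ne0$, so $l$ is active for $\beta^{jl}$. Hence $\Pr(l\in\hN)\ge0.4$ under $\beta^*$. Sum over $l$.
\end{proof}

For a general matrix this benchmark is far out of reach. Two active columns may be jointly interchangeable with two inactive ones although no two of the four are close. We will see that walk-summability excludes this.

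\subsection{Some Important Parameters}

Let $\rho_k$ be the smallest eigenvalue of $\Sigma_{S^*}$. Let $\rho_{2k}$ be the smallest eigenvalue among all the matrices $\Sigma_T$ in (A4). One near copy of an active column makes $\rho_{2k}$ small, but it has no effect on $\rho_k$.

For a positive definite matrix $\Gamma$ with inverse $\Theta$, let $R$ be the matrix of partial correlations,
\[
R_{lm}=-\Theta_{lm}/\sqrt{\Theta_{ll}\Theta_{mm}}\quad(l\ne m),\qquad R_{ll}=0 .
\]
Let $\alpha(\Gamma)$ be the spectral radius of the entrywise absolute value $|R|$. We call $\Gamma$ \emph{walk-summable} if $\alpha(\Gamma)\le1$. The usual definition has a strict inequality, and we include the boundary. The following facts are standard \citep{MJW,KKMM}.
\begin{itemize}
\item If all partial correlations are nonnegative, then $I-R\succ0$ gives $\alpha(\Gamma)<1$. These are the totally positive, or attractive, models. They include Gaussian free fields on all graphs.
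\item Every model whose dependency graph is a tree is walk-summable.
\item The class is closed under rescaling and discarding variables. It therefore contains latent tree models and one-factor models.
\end{itemize}
To cover sampled matrices, we say that $X$ is \emph{$\eps$-walk-summable} if, for every $T$ in (A4), there is a walk-summable $\Gamma$ with
\begin{equation}\label{eq:eps}
(1-\eps)\Gamma\preceq\Sigma_T\preceq(1+\eps)\Gamma .
\end{equation}
The matrix $\Gamma$ may depend on $T$, and the algorithm does not know it.

\subsection{Statement of the Main Results}

\subsubsection{Initialization with an Arbitrary Support}

The first theorem is deterministic. Inequality \eqref{eq:master} and part (i) do not use the linear model, so there $S^*$ can be any set of size $k$ that meets the hypothesis, such as the best subset.

\begin{theorem}\label{thm:main}
Let $X$ be $\eps$-walk-summable with $\eps\le c\rho_k/k^2$, and put $K=Ck^2/\rho_k$. For every $y\in\R^n$ and every $S$ of size $k$, with $T=S\cup S^*$,
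\begin{equation}\label{eq:master}
\cL(S)-\cL(T)\le K\big[\Delta(S)+\cL(S^*)-\cL(T)\big].
\end{equation}
Consequently, for $t=0$ and every initial support:
\begin{enumerate}[(i)]
\item $\cL(\hS)\le K\cL(S^*)$.
\item If $w=0$, then $\hS=S^*$, and the number of swaps is at most $1+K\log\frac{\|y\|_2^2}{n\rho_{2k}\bmin^2}$.
\end{enumerate}
\end{theorem}

When $\eps=0$, exact recovery in (ii) needs no quantitative eigenvalue condition of any kind. The proof is in Appendix~\ref{app:main}. It starts from an observation of \citet{VB}: $\SW$ needs only \emph{one} inactive variable of $S$ to be replaceable. To each inactive $i\in S$ we attach a number $s_i$ such that, without noise, $s_i<1$ guarantees a profitable swap for $i$. Its square is the quantity in their $\gamma_k$, with the projected columns normalized as in \citet{SGIH}. An individual $s_i$ can be large. The main point is that walk-summability forces the \emph{average} of the $s_i$ to be at most one, by a trace bound in the spirit of Foster's theorem on resistor networks \citep{Foster}. We then show that the average is very close to one only if the inactive variables of $S$ are paired with the missing active ones. In that case a swap within a pair makes progress.

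\subsubsection{Sharpness}

\begin{theorem}\label{thm:sharp}
\begin{enumerate}[(i)]
\item Let $0<\delta\le1$ and $k\ge4/\delta$. There is a noiseless instance with $\alpha(\Sigma)\le1+\delta$ and $\rho_k\ge1/2$, and a support $S$ of size $k$ disjoint from $S^*$, such that every exchange of between $1$ and $\delta k/4$ variables strictly increases the loss.
\item For every $k\ge2$ there is a walk-summable instance with $\rho_k\ge1/2$ and a local minimum $S$ with $\cL(S)=(k^2/4)\cL(S^*)>0$.
\item For $k=2$ and every value of $\rho_k\in(0,1]$ there is a walk-summable instance with a local minimum $S$ such that $\cL(S)=\cL(S^*)/\rho_k>0$.
\end{enumerate}
\end{theorem}

Thus single swaps always suffice at $\alpha=1$, whereas at any fixed $\alpha>1$ the exchanges may have to involve a constant fraction of the support. The proof is in Appendix~\ref{app:sharp}.

\subsubsection{Achieving the Smallest Superset}

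\begin{theorem}\label{thm:superset}
Let $X$ be $\eps$-walk-summable. With probability at least $1-1/p$, the following holds for all initial supports $S^{(1)}$ and all $t\in[0,\lambda]$. Suppose that either
\begin{enumerate}[(a)]
\item $\eps\le c\rho_k/k^2$ and $n\ge Ck^3\lambda/(\rho_k^2\bmin^2)$, or
\item $\eps\le c/\sqrt k$, $\ n\ge Ck\lambda/(\rho_k\bmin^2)$, and $\cL(S^{(1)})\le\cL(S^*)+c\rho_kn\bmin^2$.
\end{enumerate}
Then there is a bijection $\pi:S^*\to\hS$ such that
\begin{equation}\label{eq:lists}
j\in\hN_{\pi(j)}\subseteq N_j(C_3\lambda)\qquad\text{for every }j\in S^*.
\end{equation}
In case (a) with $t=\lambda>0$, the number of swaps is $O\big(K[k+\log(2+\|y\|_2^2/\lambda)]\big)$.
\end{theorem}

The proof is in Appendix~\ref{app:superset}. Case (a) allows any initialization. Case (b) needs fewer observations when $\SW$ refines a support that already fits well. Neither case involves $\rho_{2k}$.

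The union of the lists contains $S^*$ and lies in $\bigcup_jN_j(12C_3\sigma^2\log p)$. This is the benchmark of Proposition~\ref{prop:lower} with the noise variance multiplied by $O(\log p)$. No factor of $k$ appears in the radius, even if all $k$ representatives are wrong.

Exact recovery is the special case in which each $N_j(C_3\lambda)$ is a singleton. Since $1-\Sigma_{jl}^2\ge\rho_{2k}$ for $l\ne j$, this happens when
\[
n>12C_3\,\frac{\sigma^2\log p}{\rho_{2k}\bmin^2}.
\]
Up to a constant, this is the bound that \citet{VB} prove for exhaustive search. It implies the sample size in (a), again up to a constant, when $\rho_{2k}\le\rho_k^2/k^3$. In that strongly correlated regime, $\SW$ matches their bound for exhaustive search from any initial support. Their bound for $\SW$ is of order $\sigma^2\log\binom pk/(\rho_{2k}^2\bmin^2)$ and also requires $\gamma_k<1$.

\subsubsection{Random Measurement Matrices}

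\begin{corollary}\label{cor:gauss}
Let the rows of $X$ be independent $N(0,\Gamma)$ vectors, independent of $w$, where $\Gamma$ is a walk-summable correlation matrix. Let $\rho$ be the smallest eigenvalue of $\Gamma_{S^*}$. If
\[
n\ge\frac{C}{\rho^2}\Big(k^5+\frac{k^3\sigma^2}{\bmin^2}\Big)\log p,
\]
then, after the columns are normalized, \eqref{eq:lists} holds for all initial supports with probability at least $1-2/p$. If $\sigma=0$, then $\hS=S^*$.
\end{corollary}
\begin{proof}
The singular values of an $n\times m$ standard Gaussian matrix, $m\le n$, lie within $\sqrt m+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ \citep{DS}. Apply this to $X_T\Gamma_T^{-1/2}$ for the at most $p^{2k}$ sets $T$ in (A4), with $u^2=8k\log p$. With probability at least $1-1/p$, \eqref{eq:eps} holds with the walk-summable matrices $\Gamma_T$ and $\eps=O(\sqrt{k\log p/n})$. Normalizing the columns conjugates all sides of \eqref{eq:eps} by one diagonal matrix. It leaves $\rho_k\ge\rho/2$ and changes $\bmin$ by a factor of at most two. Now apply Theorem~\ref{thm:superset}(a). If $\sigma=0$, then $N_j(0)=\{j\}$.
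\end{proof}

\subsection{Example}\label{sec:example}

In experiment (E1) of \citet{VB}, the covariance has $k$ independent blocks. Within a block all correlations equal $a\in(0,1)$, and each block has one active variable. Take $\Sigma$ to be this matrix. Its partial correlations are nonnegative, so it is walk-summable, and $\rho_k=1$.

Remove the active variables of blocks one and two from $S^*$, and add two inactive variables from block one. Evaluating the definition of $\gamma_k$ at this support gives
\[
\gamma_k\ge\frac{a^2}{(1+a)^2(1-a^2)},
\]
which exceeds one for $a\ge0.9$ and diverges as $a\to1$. Theorem~\ref{thm:superset}(a), in contrast, applies for every $a$ once $n\ge Ck^3\lambda/\bmin^2$. Each list then contains the active variable of its block and nothing from any other block. It is a singleton when $n\bmin^2(1-a^2)>C_3\lambda$.

Theorem~\ref{thm:main} also covers change points. If $X_l$ is proportional to the indicator of $\{1,\dots,l\}$, then $\Sigma^{-1}$ is tridiagonal, so $\Sigma$ is walk-summable. Moving one change point at a time therefore always reaches the exact segmentation of a noiseless step function, whatever the spacing and the sizes of its jumps.

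\subsection{Discussion}

\begin{remark}[Unknown sparsity level]
Suppose that $w=0$, that $\SW$ is run with a support of size $s>k$, and that $\Sigma_T$ is walk-summable for all $T\supseteq S^*$ with $|T|\le k+s$. Then $\SW$ can stop only at a superset of $S^*$. Indeed, if $S\not\supseteq S^*$, then $|A|>|B|\ge1$ in Appendix~\ref{app:main}. Summing \eqref{eq:amgm} gives $2\sum_is_i\le|A|+|B|$, so some $s_i<1$, and \eqref{eq:erc} forces a profitable swap.
\end{remark}

\begin{remark}[Limitations]
The factor $k^2$ in Theorem~\ref{thm:main} is optimal, but we have not shown that the powers of $k$ in the sample sizes of Theorem~\ref{thm:superset} and Corollary~\ref{cor:gauss} are. We have made no attempt to optimize the universal constants. The lists require knowledge of $\sigma$.
\end{remark}

\section{Conclusions}

For walk-summable measurements, the success of $\SW$ does not depend on how closely the inactive columns imitate the active ones. Single swaps lead to the true support when it is identifiable, and they list the plausible alternatives when it is not. It remains to find the best dependence on $k$ in the sample size, and to see whether a similar exchange inequality holds for logistic regression.

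\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the notation of Appendix~\ref{app:lemmata}. Thus $(x_l)_{l\in T}$ are vectors with a walk-summable Gram matrix $\Gamma=\Theta^{-1}$, and $(x^l)$ is the dual basis. The squared distances from $x_j$ and from $z=\sum_lb_lx_l$ to the span of $\{x_l:l\in I\}$ are $v(j|I)$ and $\ell(I)$.

Let $T=S\cup S^*$, $A=S\setminus S^*$, $B=S^*\setminus S$ and $d=|A|=|B|$. We may assume $d\ge1$. Below, $i$ ranges over $A$, and $j$ ranges over $B$.

\begin{lemma}\label{lem:exchange}
Suppose that $v(j|S^*-j)\ge\nu\|x_j\|^2$ for all $j\in B$, where $0<\nu\le1$. Suppose that $\ell(S)-\ell(S-i+j)\le\Delta$ for all $i,j$, where $\Delta\ge0$. Then, for a universal constant $K_0$,
\[
\ell(S)\le K_0\,\frac{d^2}{\nu}\,\big[\Delta+\ell(S^*)\big].
\]
\end{lemma}

\begin{proof}
Rescaling the $x_l$ changes nothing in the statement, so we use the standard scaling $\Theta=I-R$ and the weights $\omega$ of Lemma~\ref{lem:weights}. Write $U=\ell(S)$ and $V=\ell(S^*)$. Lemma~\ref{lem:bessel} gives $\sum_ib_i^2\le2V$. Choose $K_0$ so that
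\[
Z:=8/K_0+4/\sqrt{K_0}\le10^{-5},
\]
and suppose, for a contradiction, that $U>K_0d^2(\Delta+V)/\nu$.

\medskip\noindent\emph{Step 1: the numbers $s_i$ cannot be much below one.}
Define
\[
g_{ij}^2=\frac{v(j|S-i)}{v(i|S-i)},\qquad s_i=\sum_j|R_{ij}|\,g_{ij},\qquad \zeta_i^2=\ell(S-i)-\ell(S),\qquad M_i^2=\zeta_i^2+\Delta .
\]
Let $r$ be the residual of $z$ after projection onto the span of $S-i$. Then $|\langle r,x_i\rangle|=\zeta_i\sqrt{v(i|S-i)}$, and
\[
\frac{\langle r,x_j\rangle^2}{v(j|S-i)}=\ell(S-i)-\ell(S-i+j)\le M_i^2 .
\]
Take the inner product of $r$ with the identity $x_i=\sum_{l\in T}R_{il}x_l+x^i$. This gives $\langle r,x_i\rangle=\sum_jR_{ij}\langle r,x_j\rangle+b_i$. Since $v(i|S-i)\ge v(i|T-i)=1$, we obtain
\begin{equation}\label{eq:erc}
\zeta_i\le s_iM_i+|b_i| .
\end{equation}
The set $T-i$ contains $S^*$, so Lemma~\ref{lem:forward}, applied to $S-i$ and $B$, gives
\[
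M_i^2\ge\frac{\nu(U-V)}{4d}\ge\frac{\nu U}{8d}>0 .
\]
Also $\zeta_i/M_i\ge\zeta_i^2/M_i^2=1-\Delta/M_i^2$. Hence $1-s_i\le\Delta/M_i^2+|b_i|/M_i$, and
\begin{equation}\label{eq:deficit}
\sum_i(1-s_i)_+\le\frac{8d^2\Delta}{\nu U}+\sqrt{2dV}\sqrt{\frac{8d}{\nu U}}\le Z .
\end{equation}

\medskip\noindent\emph{Step 2: their average is at most one.}
Let $G=(\Theta_{BB})^{-1}$, so that $G_{jj}=v(j|S)\ge1$ and $G\succeq I/2$. Let $R_i=(R_{ij})_{j\in B}$ and $\kappa_i=R_i^TGR_i$. Inverting the block of $\Theta$ on $B+i$ gives
\[
v(i|S-i)=\frac1{1-\kappa_i},\qquad v(j|S-i)=G_{jj}+\frac{(GR_i)_j^2}{1-\kappa_i}.
\]
Thus $g_{ij}^2=G_{jj}-D_{ij}$, where $D_{ij}=G_{jj}\kappa_i-(GR_i)_j^2$. This is the Gram determinant of $e_j$ and $R_i$ in the inner product $G$. The determinant is monotone on positive semidefinite matrices, so
\begin{equation}\label{eq:det}
\tfrac14\sum_{l\in B-j}R_{il}^2\le D_{ij}\le\|G\|^2\sum_{l\in B-j}R_{il}^2 .
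\end{equation}

Put $\mu_j=\sum_i\omega_{ji}$, $Q_{ij}=\omega_{ji}G_{jj}$ and $q_i=\sum_jQ_{ij}$. By Lemma~\ref{lem:weights}, $\Theta_{BB}\succeq\diag(\mu)$. Therefore
\[
H:=\diag(\mu)^{1/2}\,G\,\diag(\mu)^{1/2}\preceq I .
\]
The column sums of $Q$ are the diagonal entries of $H$. So they are at most one, and $\sum_iq_i=\operatorname{tr}H\le d$. Since $R_{ij}^2=\omega_{ij}\omega_{ji}$ and $\sum_j\omega_{ij}\le1$,
\begin{equation}\label{eq:amgm}
2s_i=2\sum_j\sqrt{\omega_{ij}}\,\sqrt{Q_{ij}-\omega_{ji}D_{ij}}\le1+q_i-\sum_j\omega_{ji}D_{ij}.
\end{equation}
In particular $\sum_is_i\le d$.

\medskip\noindent\emph{Step 3: near equality forces a pairing.}
From \eqref{eq:deficit}, \eqref{eq:amgm} and $s_i\le\sum_j\sqrt{\omega_{ij}Q_{ij}}$, each of the quantities
\begin{equation}\label{eq:four}
d-\operatorname{tr}H,\qquad\sum_i(1-q_i)_+,\qquad\sum_{i,j}\omega_{ji}D_{ij},\qquad\sum_{i,j}\big(\sqrt{\omega_{ij}}-\sqrt{Q_{ij}}\big)^2
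\end{equation}
is at most $2Z$. The first bound gives $H\succeq(1-2Z)I$, that is, $(1-2Z)\Theta_{BB}\preceq\diag(\mu)$. So $\mu_j\ge1-2Z$, and hence $G\preceq2I$. The second bound and $\sum_iq_i\le d$ give $q_i\le1+2Z$ for every $i$.

We now have $\omega_{ji}\ge Q_{ij}/2$ and $R_{ij}^2\ge\omega_{ij}Q_{ij}/2$. Insert these and \eqref{eq:det} into the third bound, and interchange the sums over $j$ and $l$:
\[
\sum_{i,j}\omega_{ij}Q_{ij}(q_i-Q_{ij})\le32Z .
\]
By the second bound, $\sum_{i,j}\omega_{ij}Q_{ij}(1-Q_{ij})\le34Z$. The fourth bound, the triangle inequality in $\ell_2$, and $Q_{ij}(1-Q_{ij})\le1/4$ then yield
\begin{equation}\label{eq:poly}
\sum_{i,j}Q_{ij}^2(1-Q_{ij})\le\big(\sqrt{34Z}+\tfrac12\sqrt{2Z}\big)^2\le43Z .
\end{equation}
Call an entry of $Q$ large if it exceeds $1/2$, and small otherwise. By \eqref{eq:poly},
\[
\sum_{\text{large}}(1-Q_{ij})\le172Z,\qquad\sum_{\text{small}}Q_{ij}^2\le86Z .
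\]
The bounds on the row and column sums show that each row and each column has at most one large entry.

Suppose that $m\ge1$ rows have no large entry. Then $m$ columns have none. These rows have total sum at least $m-2Z$, of which at most $172Z$ lies in columns with a large entry. The remaining $m\times m$ block thus has sum at least $m/2$. By Cauchy--Schwarz its squared entries sum to at least $1/4$, which exceeds $86Z$. So the large entries form a perfect matching between $A$ and $B$. For a matched pair $(i,j)$, put $\eta=\sum_{l\in B-j}|R_{il}|$. Cauchy--Schwarz and $G_{ll}\ge1$ give
\begin{equation}\label{eq:eta}
\eta^2\le\sum_{l\in B-j}\omega_{li}\le q_i-Q_{ij}\le174Z .
\end{equation}

\medskip\noindent\emph{Step 4: a swap within a pair.}
The residual of $z$ with respect to $S$ has the form $\sum_{l\in B}\phi_lx^l$. Choose $j$ to maximize $|\phi_j|$, and let $i$ be matched with $j$. Then $U=\phi^T\Theta_{BB}\phi\le2d\phi_j^2$.

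Adding $j$ to $S$ reduces $\ell$ by $\phi_j^2/G_{jj}\ge\phi_j^2/2$. The residual of $x_j$ with respect to $S$ is $\sum_{l\in B}G_{jl}x^l$, so the new residual of $z$ is $r'=\sum_{l\in B-j}(\phi_l-G_{jl}\phi_j/G_{jj})\,x^l$. The coefficient of $x_i$ in the new fit is
\[
\langle z-r',x^i\rangle=b_i+\sum_{l\in B-j}R_{il}\Big(\phi_l-\frac{G_{jl}}{G_{jj}}\phi_j\Big).
\]
Its absolute value is at most $|b_i|+3\eta|\phi_j|$. Deleting $i$ increases $\ell$ by the square of this coefficient times $v(i|S-i+j)$.

The products $v(i|S-i+j)\,v(j|S-i)$ and $v(j|S)\,v(i|S-i)$ are the same Gram determinant. Hence $v(i|S-i+j)=G_{jj}/(G_{jj}-D_{ij})$, which is at most $2$ by \eqref{eq:det} and \eqref{eq:eta}. Therefore
\[
\Delta\ge\phi_j^2/2-4b_i^2-36\eta^2\phi_j^2\ge\phi_j^2/4-8V .
\]
This gives $U\le64d(\Delta+V)$, a contradiction.
\end{proof}

To prove \eqref{eq:master}, take $\Gamma$ from \eqref{eq:eps} and define $b$ by $\Pi[T]y=X_Tb$. For every $I\subseteq T$,
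\[
(1-\eps)\,n\ell(I)\le\cL(I)-\cL(T)\le(1+\eps)\,n\ell(I).
\]
Write $\bar U=\cL(S)-\cL(T)$ and $\bar V=\cL(S^*)-\cL(T)$. For $\eps\le1/10$, Lemma~\ref{lem:exchange} applies with $\nu=\rho_k/2$ and $\Delta=(\Delta(S)+3\eps\bar U)/n$. It gives
\[
\bar U\le\frac{3K_0k^2}{\rho_k}\big[\Delta(S)+3\eps\bar U+2\bar V\big].
\]
If $c$ is small, the term with $\eps$ contributes at most $\bar U/2$, and \eqref{eq:master} follows.

Part (i) follows because $\Delta(\hS)=0$ and $K\ge1$. If $w=0$, then $\cL(S^*)=\cL(T)=0$, so each iteration multiplies the loss by at most $1-1/K$. The initial loss is at most $\|y\|_2^2$, and every $S\ne S^*$ of size $k$ has $\cL(S)\ge n\rho_{2k}\bmin^2>0$. This proves (ii).\qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

For (i) and (ii), split $p=2k$ variables into two sets $S$ and $S^*$ of size $k$. Let $J$ be the $k\times k$ matrix of ones, and take $X^TX/n=\Theta^{-1}$ with
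\[
\Theta=\begin{pmatrix}I+aJ/k&-bJ/k\\-bJ/k&I+aJ/k\end{pmatrix},\qquad a\ge0,\quad0<b<1+a .
\]
This matrix is positive definite, and the row sums of $|R|$ give $\alpha\le a+b$. The block of $\Theta^{-1}$ on $S^*$ is $I+(\tau-1)J/k$, where $\tau=(1+a)/((1+a)^2-b^2)$. Normalizing the columns changes neither $\alpha$ nor any loss, and it gives $\rho_k\ge1/2$ if $1\le\tau\le k$. If $y=X\theta$, a support with complement $F$ has loss $n\,\theta_F^T(\Theta_{FF})^{-1}\theta_F$.

(i) Take $a=2\delta/3$ and $b=1+\delta/3$, so that $1\le\tau\le2/\delta\le k$. Let $\theta$ be the indicator of $S^*$. Exchange $m=xk$ variables of $S$. By symmetry, the computation of the loss reduces to a $2\times2$ linear system, and the loss is
\[
nk\Big(\frac1{1-x}+a-\frac{b^2x}{1+ax}\Big)^{-1}.
\]
This exceeds its value at $x=0$ whenever $0<x<(b^2-1)/(b^2+a)$. The last quantity is at least $3\delta/11>\delta/4$.

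(ii) Take $a=0$ and $b^2=1-1/k$, so that $\tau=k$. Let $\theta$ equal $1$ on $S^*$ and $2/k$ on $S$. Then $\cL(S)=nk$ and $\cL(S^*)=4n/k$. After any single swap from $S$ the loss is
\[
n\Big[k-1+\frac{\big(2/k+b(1-1/k)\big)^2}{1-b^2(k-1)/k^2}\Big].
\]
This exceeds $nk$, because $b\ge1-1/k$.

(iii) Let $\Sigma_{12}=1-\rho$, and let $X_3,X_4$ be orthogonal to each other and to $X_1,X_2$. Take $S^*=\{1,2\}$, $S=\{3,4\}$ and $y=X_1-X_2+\rho(X_3+X_4)$. Then $\rho_k=\rho$, $\cL(S)=2\rho n$ and $\cL(S^*)=2\rho^2n$. In every swap from $S$, the deletion costs $\rho^2n$ and the addition gains $\rho^2n$.\qed

\section{Proof of Theorem~\ref{thm:superset}}\label{app:superset}

We work on the event of Lemma~\ref{lem:noise}, after which the argument is deterministic. On this event,
\begin{equation}\label{eq:V}
\cL(S^*)-\cL(T)\le\|\Pi[T]w\|_2^2\le2k\lambda\qquad\text{for every $T$ in (A4)}.
\end{equation}
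Write $P=\rho_kn\bmin^2$. The next lemma shows that every support that fits well consists of representatives, and that correcting one representative has almost the same effect as if the others were correct.

\begin{lemma}\label{lem:local}
There are $c_1,C_2$ with the following property. Suppose that $\eps\le1/(10\sqrt k)$ and $k\lambda\le c_1P$. Let $|S|=k$ and $\cL(S)\le\cL(S^*)+c_1P$. Then there is a bijection $\pi:S^*\to S$, equal to the identity on $S\cap S^*$, such that
\begin{equation}\label{eq:close}
\sum_{j\in S^*}\big(1-\Sigma_{j\pi(j)}^2\big)\le\rho_k/8
\end{equation}
and, for every $j\in S^*$,
\begin{equation}\label{eq:gain}
\cL(S)-\cL(S-\pi(j)+j)\ge\frac{\cE(j,\pi(j))}{60}-C_2\Big(\lambda+\eps^2\sum_{l\in S^*}\cE(l,\pi(l))\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $T,A,B$ be as in Appendix~\ref{app:main}, and take vectors $x_l$ with the Gram matrix $\Gamma$ of \eqref{eq:eps}. For $j\in B$ put $h_j=n(\beta_j^*)^2v(j|T-j)$, and let $\Xi=k\lambda+\sum_{j\in B}h_j$. We have $\Pi^\perp[S]X\beta^*=(\Pi[T]-\Pi[S])(y-w)$. By \eqref{eq:V}, its squared norm is at most $2[\cL(S)-\cL(S^*)]+8k\lambda\le10c_1P$. Lemma~\ref{lem:bessel} and \eqref{eq:eps} now give
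\begin{equation}\label{eq:Xi}
\Xi\le31c_1P .
\end{equation}

\medskip\noindent\emph{Step 1: the bijection.}
For $j\in B$, the ratio $u_j=v(j|T-j)/v(j|S^*-j)$ is at most $2h_j/P$. So $u_j\le1/4$ if $c_1$ is small. This ratio does not depend on the scaling, and in this step we use the standard one.

For $i\in A$ let $\mu_i=\sum_{j\in B}\omega_{ij}$, so that $\Theta_{AA}\succeq\diag(\mu)$. The Schur complement formula gives
\[
1-u_j=R_{Aj}^T(\Theta_{AA})^{-1}R_{Aj}\le\sum_{i\in A:\ \mu_i>0}\omega_{ji}\,\frac{\omega_{ij}}{\mu_i}.
\]
The sets $A_j=\{i\in A:\omega_{ij}>\mu_i/2\}$ are disjoint. With $m_j=\sum_{i\in A_j}\omega_{ji}$, the right side is at most $m_j+(1-m_j)/2$. Hence $m_j\ge1/2$. All the $A_j$ are therefore nonempty, and since $|A|=|B|$, each is a singleton $\{\pi(j)\}$ with $\omega_{j\pi(j)}\ge1/2$. (A similar majority rule is used to analyze local search for the $k$-median problem by \citealp{Arya}.)

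Let $F$ be the matrix with columns $\sqrt{\omega_{j\pi(j)}}\,e_j-\sgn(R_{j\pi(j)})\sqrt{\omega_{\pi(j)j}}\,e_{\pi(j)}$ for $j\in B$. By \eqref{eq:sos}, $FF^T\preceq\Theta$, and so $F^T\Theta^{-1}F\preceq I$. Thus, for $J\subseteq B$, the squared distance from $\sum_{j\in J}b_jx_j$ to the span of $\pi(J)$ is at most $\sum_{j\in J}b_j^2/\omega_{j\pi(j)}\le2\sum_{j\in J}b_j^2$. Returning to the original scaling and using \eqref{eq:eps}, we get
\begin{equation}\label{eq:additive}
\big\|\Pi^\perp[\pi(J)]X_J\beta_J^*\big\|_2^2\le3\sum_{j\in J}h_j .
\end{equation}
Taking $J=\{j\}$, and using $v(j|T-j)\le v(j|\{\pi(j)\})$ for the lower bound, gives
\begin{equation}\label{eq:equiv}
h_j/2\le\cE(j,\pi(j))\le3h_j .
\end{equation}
With \eqref{eq:Xi}, this proves \eqref{eq:close} for small $c_1$.

By \eqref{eq:close}, there are signs such that $\sum_j\|X_j\pm X_{\pi(j)}\|_2^2\le n\rho_k/4$. Consequently,
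\begin{equation}\label{eq:hybrid}
\Sigma_{S'}\succeq(\rho_k/4)I\quad\text{whenever $S'$ arises from $S^*$ by replacing some of its elements $j$ by $\pi(j)$.}
\end{equation}

\medskip\noindent\emph{Step 2: the difference within a pair is nearly orthogonal to the other columns.}
Inequality \eqref{eq:gain} is trivial if $\pi(j)=j$. So fix $j\in B$, and put $i=\pi(j)$ and $W=S-i$. By \eqref{eq:hybrid}, both $v(i|W)$ and $v(i|S^*-j)$ are at least $\rho_k/5$. Since $T-i=\{j\}\cup W\cup(S^*-j)$, Lemma~\ref{lem:subadd} gives
\[
\frac1{v(i|T-i)}\le\frac1{v(i|\{j\})}+\frac{10}{\rho_k},\qquad\text{so}\qquad1-\frac{v(i|T-i)}{v(i|\{j\})}\le\frac{10\,v(i|\{j\})}{\rho_k}=O(h_j/P).
\]
The last equality uses \eqref{eq:equiv}. Let $x_i-\tau x_j$ be the residual of $x_i$ on $x_j$. The quantity just bounded is the squared cosine of the angle between this residual and the span of $T-i$.

By \eqref{eq:eps}, passing from $\Gamma$ to $\Sigma_T$ changes the inner product of two unit vectors by at most $\eps$. Hence the vector $\xi=X_i-\tau X_j$ satisfies
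\begin{equation}\label{eq:theta}
\theta^2:=\|\Pi[T-i]\xi\|_2^2/\|\xi\|_2^2=O(h_j/P+\eps^2).
\end{equation}

\medskip\noindent\emph{Step 3: the gain of the swap.}
Let $f$ and $f'$ be the unit vectors along $\Pi^\perp[W]X_j$ and $\Pi^\perp[W+j]X_i$. They are orthogonal, and the unit vector along $\Pi^\perp[W]X_i$ is $f\cos\psi+f'\sin\psi$ for some $\psi$. With $a=\langle y,f\rangle$ and $a'=\langle y,f'\rangle$,
\begin{equation}\label{eq:plane}
\cL(S)-\cL(W+j)=a^2-(a\cos\psi+a'\sin\psi)^2\ge\tfrac12a^2\sin^2\psi-3a'^2 .
\end{equation}
Decompose
\[
\Pi^\perp[W]y=\beta_j^*\,\Pi^\perp[W]X_j+g+\Pi^\perp[W]w,\qquad g=\Pi^\perp[W]X_{B-j}\beta_{B-j}^* .
\]
The vector $g$ lies in the span of $T-i$, and $\|g\|_2^2\le3\Xi$ by \eqref{eq:additive}.

By \eqref{eq:hybrid}, the first term has squared norm at least $P/4$. The other two terms contribute $O(\sqrt\Xi)$ to $a$. So $|a|\ge\frac12|\beta_j^*|\,\|\Pi^\perp[W]X_j\|_2$ for small $c_1$, and
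\[
a^2\sin^2\psi\ge\tfrac14(\beta_j^*)^2\,\|\Pi^\perp[S]X_j\|_2^2\ge h_j/5 .
\]

Next, $f'$ is also the unit vector along $\Pi^\perp[W+j]\xi$, so it is within $2\theta$ of $\xi/\|\xi\|_2$. Therefore
\[
|a'|=|\langle g+w,f'\rangle|\le3\theta\|g\|_2+\|\Pi[\{i,j\}]w\|_2+2\theta\|\Pi[T]w\|_2 .
\]
By \eqref{eq:Xi} and \eqref{eq:theta},
\[
a'^2=O(\lambda+\theta^2\Xi)=O(\lambda+c_1h_j+\eps^2\Xi).
\]
For small $c_1$, the right side of \eqref{eq:plane} is thus at least $h_j/20-O(\lambda+\eps^2\Xi)$. Now \eqref{eq:gain} follows from \eqref{eq:equiv} and $\eps^2k\le1$.
\end{proof}

We now prove the theorem, with $C_1=1+2C_2$. The constants $c$ and $C$ of the theorem are chosen last.

\medskip\noindent\emph{The output fits well.}
In case (a), \eqref{eq:master}, \eqref{eq:V} and $\Delta(\hS)\le\lambda$ give $\cL(\hS)-\cL(S^*)\le3Kk\lambda$. In case (b), we use that the loss never increases. In both cases, suitable $c$ and $C$ ensure that
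\[
\cL(\hS)+C_1\lambda\le\cL(S^*)+c_1P,\qquad60C_2\eps^2k\le1/2,
\]
and that the other hypotheses of Lemma~\ref{lem:local} hold.

\medskip\noindent\emph{The lists cover the support.}
Apply Lemma~\ref{lem:local} to $\hS$, and write $\cE_j=\cE(j,\pi(j))$. The left side of \eqref{eq:gain} is at most $\lambda$. Summing over $j$ gives $\sum_j\cE_j\le120(1+C_2)k\lambda$, and so
\begin{equation}\label{eq:cross}
C_2\eps^2\sum_j\cE_j\le(1+C_2)\lambda .
\end{equation}
Substituting this into \eqref{eq:gain} yields $\cE_j=O(\lambda)$ and $\cL(\hS-\pi(j)+j)\le\cL(\hS)+C_1\lambda$. Thus $j\in\hN_{\pi(j)}$.

\medskip\noindent\emph{The lists are small.}
Let $i=\pi(j)$ and $l\in\hN_i-i$. Lemma~\ref{lem:local} also applies to $S'=\hS-i+l$ and gives a bijection $\pi'$. Two distinct active columns satisfy $\|X_{j'}\pm X_{j''}\|_2^2\ge2n\rho_k$. So no column can be within squared distance $n\rho_k/4$ of both, even up to sign. By \eqref{eq:close}, every element of $\hS-i$ has the same preimage under $\pi$ and $\pi'$. Hence $\pi'(j)=l$.

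Since $S'-l+j=\hS-i+j$, we have $\cL(S')-\cL(S'-l+j)\le(C_1+1)\lambda$. Inequality \eqref{eq:gain} for $S'$, together with \eqref{eq:cross} and $C_2\eps^2\le1/120$, gives $\cE(j,l)=O(\lambda)$. This proves \eqref{eq:lists}.

\medskip\noindent\emph{The number of swaps.}
In case (a), \eqref{eq:master} and \eqref{eq:V} give $K\Delta(S)\ge\cL(S)-\cL(S^*)-2Kk\lambda$. So each iteration multiplies the right side by at most $1-1/K$ while it is positive. It is at most $\lambda$ after $\lceil K\log(2+\|y\|_2^2/\lambda)\rceil$ swaps. Each further swap gains more than $\lambda$, and the loss never falls below $\cL(S^*)-2k\lambda$. So only $O(Kk)$ swaps remain.\qed

\section{Assorted Lemmata}\label{app:lemmata}

Let $(x_l)_{l\in T}$ be vectors with a walk-summable Gram matrix $\Gamma=\Theta^{-1}$, and let $z=\sum_lb_lx_l$. Let $v(j|I)$ and $\ell(I)$ be the squared distances from $x_j$ and $z$ to the span of $\{x_l:l\in I\}$.

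The dual vectors $x^l=\sum_m\Theta_{lm}x_m$ satisfy $\langle x^l,x_m\rangle=\mathbf 1\{l=m\}$ and have Gram matrix $\Theta$. After the vectors outside a set $J$ are projected out, those in $J$ have Gram matrix $(\Theta_{JJ})^{-1}$. In particular $\Theta_{ll}=1/v(l|T-l)$. In the \emph{standard scaling}, the $x_l$ are rescaled so that $\Theta_{ll}=1$, that is, $\Theta=I-R$.

The first lemma collects known facts \citep{Boman,MJW,KKMM}.

\begin{lemma}\label{lem:weights}
In the standard scaling there are weights $\omega_{lm}\ge0$ with $\omega_{lm}\omega_{ml}=R_{lm}^2$ and $\sum_m\omega_{lm}\le1$, and
\begin{equation}\label{eq:sos}
\phi^T\Theta\phi=\sum_{l<m}\big(\sqrt{\omega_{lm}}\,\phi_l-\sgn(R_{lm})\sqrt{\omega_{ml}}\,\phi_m\big)^2+\sum_l\Big(1-\sum_m\omega_{lm}\Big)\phi_l^2 .
\end{equation}
Moreover $\Theta\preceq2I$, and $\Theta_{JJ}\succeq\diag\big(\sum_{i\in J'}\omega_{ji}\big)_{j\in J}$ for disjoint sets $J,J'$. Every principal submatrix of $\Gamma$ is walk-summable.
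\end{lemma}
\begin{proof}
Perron vectors of the irreducible blocks of $|R|$ give a positive vector $u$ with $|R|u\le u$. Put $\omega_{lm}=|R_{lm}|u_m/u_l$ and expand the squares. The upper bound on $\Theta$ follows from $\|R\|\le\||R|\|\le1$. The lower bound on $\Theta_{JJ}$ follows by taking $\phi$ supported on $J$ and keeping only the pairs between $J$ and $J'$.

The existence of $u$ is equivalent to walk-summability, and it says that $\diag(u)\Theta\diag(u)$ is diagonally dominant. Schur complements preserve diagonal dominance, which proves the last claim.
\end{proof}

\begin{lemma}\label{lem:bessel}
For every $I\subseteq T$, $\ \sum_{l\notin I}b_l^2\,v(l|T-l)\le2\ell(I)$.
\end{lemma}
\begin{proof}
Use the standard scaling. For $l\notin I$ we have $b_l=\langle r,x^l\rangle$, where $r$ is the residual of $z$ with respect to $I$. The Gram matrix of the $x^l$ has norm at most two.
\end{proof}

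\begin{lemma}\label{lem:subadd}
For $I,J\subseteq T-j$, $\quad\dfrac1{v(j|I\cup J)}\le\dfrac1{v(j|I)}+\dfrac1{v(j|J)}$.
\end{lemma}
\begin{proof}
The shortest vector that is orthogonal to the span of $I$ and has inner product one with $x_j$ has squared norm $1/v(j|I)$. In the dual basis this reads
\[
1/v(j|I)=\min\{\phi^T\Theta\phi:\ \phi_j=1,\ \phi_I=0\}.
\]
We use a truncation, as for capacities in potential theory. Let $\phi$ and $\phi'$ be the minimizers for $I$ and $J$, and let $\chi_l$ be the median of $0,\phi_l,\phi_l'$. Then $\chi_j=1$, and $\chi$ vanishes on $I\cup J$. The median commutes with multiplication by a real number and is $1$-Lipschitz in the maximum norm. So for all real $a,a'$,
\[
|a\chi_l-a'\chi_m|\le\max\big\{|a\phi_l-a'\phi_m|,\ |a\phi_l'-a'\phi_m'|\big\}.
\]
Applying this to each term of \eqref{eq:sos} gives $\chi^T\Theta\chi\le\phi^T\Theta\phi+\phi'^T\Theta\phi'$.
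\end{proof}

The next lemma bounds the submodularity ratio of \citet{DK} with no assumption on the conditioning of the set $I$.

\begin{lemma}\label{lem:forward}
Let $I,J\subseteq T$ be disjoint, with $J$ nonempty. Suppose that $v(j|J-j)\ge\nu\|x_j\|^2$ for all $j\in J$, where $0<\nu\le1$. Then
\[
\max_{j\in J}\big[\ell(I)-\ell(I+j)\big]\ge\frac{\nu}{4|J|}\big[\ell(I)-\ell(I\cup J)\big].
\]
\end{lemma}
\begin{proof}
Let $r$ be the residual of $z$ with respect to $I$, let $\phi_j=\langle r,x_j\rangle$, and let $\Theta'=(\Gamma_{I\cup J})^{-1}$. Lemma~\ref{lem:weights}, applied to $\Gamma_{I\cup J}$, and Lemma~\ref{lem:subadd} give
\[
\ell(I)-\ell(I\cup J)=\phi^T\Theta'_{JJ}\phi\le2\sum_{j\in J}\frac{\phi_j^2}{v(j|I\cup J-j)}\le2\sum_{j\in J}\Big(\frac{\phi_j^2}{v(j|I)}+\frac{\phi_j^2}{v(j|J-j)}\Big).
\]
Now use $v(j|J-j)\ge\nu\,v(j|I)$ and $\phi_j^2/v(j|I)=\ell(I)-\ell(I+j)$.
\end{proof}

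\begin{lemma}\label{lem:noise}
With probability at least $1-1/p$, $\ \|\Pi[I]w\|_2^2\le\lambda|I|$ for every set $I$ of columns.
\end{lemma}
\begin{proof}
For a projection $\Pi$ of rank at most $m$, \citet{HKZ} show that
\[
\Pr\big(\|\Pi w\|_2^2>\sigma^2(m+2\sqrt{mu}+2u)\big)\le e^{-u}.
\]
With $u=3m\log p$ the threshold is at most $m\lambda$. The union bound gives a failure probability of at most $\sum_{m\ge1}p^mp^{-3m}\le1/p$.
\end{proof}

\end{document}
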